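\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Private Multi-Objective Submodular Maximization: Each Community Pays Only for the Elements It Uses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Each Community Pays Only for the Elements It Uses}
\institute{}
\maketitle

\begin{abstract}
We study how to select $k$ of $n$ elements under differential privacy (DP) so as to maximize the minimum of $d$ monotone submodular functions. Existing additive errors are at least linear in $k$, so they guarantee nothing to a small community even if one element would satisfy it. We show that the error is governed by two other quantities: the number $r$ of selected elements that one objective needs, and the number $s$ of objectives that one individual affects. Up to logarithmic factors, the optimal error is $\min\{sr,k\}/\varepsilon$ under $\varepsilon$-DP and $\sqrt{r\min\{sr,k\}}/\varepsilon$ under $(\varepsilon,\delta)$-DP. The bound $sr/\varepsilon$ holds with no multiplicative loss, for every constraint and every monotone welfare criterion. For decomposable objectives, we attain it and the $(\varepsilon,\delta)$ bound in polynomial time, with ratio close to $1-1/e$ if $d=o(k/\log k)$ and with a bicriteria guarantee for every $d$. For coverage and facility location with publicly defined communities, the $(\varepsilon,\delta)$ error is $\widetilde\Theta(r/\varepsilon)$ however much the communities overlap.
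\end{abstract}

\section{Introduction}

A set function is submodular if an element contributes less as the set it joins grows. Coverage and facility location objectives have this property. For one monotone submodular function and a cardinality constraint $k$, the greedy algorithm has approximation ratio $1-1/e$~\cite{NWF}, which is optimal unless $P=NP$~\cite{Feige}.

When the selected facilities serve $d$ communities with utilities $f_1,\dots,f_d$, a natural fairness goal is to maximize $F(S)=\min_i f_i(S)$. This is \emph{multi-objective submodular maximization} (MOSM). It is inapproximable in general~\cite{Krause}, so algorithms either assume that $d$ is small relative to $k$ or select more than $k$ elements.

The utilities are usually computed from personal data. Hou et al.~\cite{Hou} therefore introduced MOSM under differential privacy (DP). They give an algorithm with ratio $1-e^{-\lfloor k/d\rfloor/k}$ and a bicriteria algorithm, both with stated additive error $\widetilde O(dk/\varepsilon)$. With unlimited time, the exponential mechanism has error $O(k\log n/\varepsilon)$, and a single objective already forces $\Omega(k\log(n/k)/\varepsilon)$~\cite{Gupta}.

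An error linear in $k$ works against the purpose of MOSM. If some community has fewer than $k/\varepsilon$ members, all these guarantees are empty, although that community may need just one of the $k$ facilities. We ask whether a community must pay for the privacy of the whole solution, or only for the part it uses. Parallel composition does not settle this even for disjoint communities, because they share elements and compete for one budget.

Suppose that each individual affects at most $s$ objectives, and let $\mathcal I$ be the family of feasible sets. Our benchmark is
\begin{equation}\label{eq:bench}
F_r^*=\max_{O\in\mathcal I}\ \min_{i\in[d]}\ \max_{T\subseteq O,\,|T|\le r} f_i(T),
\end{equation}
the optimum when each community uses its best $r$ elements of a common solution. Under a cardinality constraint, $F_k^*$ is the usual optimum $F^*$, but a much smaller $r$ often suffices. If communities are served within separate regions and the optimum places at most $r$ facilities in each, then $F_r^*=F^*$. If benefits are $1$-Lipschitz in the unit square and communities have at most $m'$ members, keeping one facility per grid cell shows $F_r^*\ge F^*-O(m'/\sqrt r)$ for every $k$.

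Our results follow. Here $\alpha$ and the failure probability are constants, and $\widetilde O$ hides polylogarithmic factors.
\begin{itemize}
\item \textsc{DP-Witness} is $\varepsilon$-DP and returns $S\in\mathcal I$ with
\[
F(S)\ge F_r^*-O\big(s(r\log n+\log d)/\varepsilon\big)
\]
for all $r$ simultaneously (Theorem~\ref{thm:witness}). It allows any $\mathcal I$, any monotone low-sensitivity objectives, and any monotone criterion in place of the minimum. It is not efficient.

\item For decomposable objectives, \textsc{DP-Bid} is $\varepsilon$-DP, runs in polynomial time, and has error $\widetilde O(sr/\varepsilon)$ (Theorem~\ref{thm:bid}). Its ratio is $1-1/e-O(\alpha)$ with $k$ elements if $k\ge 4d\ln(4dk)/\alpha^3$. For every $d$, its ratio is $1-O(\alpha)$ with $O(k\log(dk))$ elements.

\item \textsc{DP-Power} is $(\varepsilon,\delta)$-DP, runs in polynomial time, and has the same ratios with error $\widetilde O(\sqrt{r\min\{sr,k\}}/\varepsilon)$ (Theorem~\ref{thm:power}). This is $\widetilde O(\sqrt{rk}/\varepsilon)$ even if every individual affects every objective.

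\item In both applications of~\cite{Hou}, an individual has one utility function, which is counted in publicly defined communities. For this model, \textsc{DP-Ledger} is $(\varepsilon,\delta)$-DP and has the same ratios with error $\widetilde O(r/\varepsilon)$ for arbitrary overlap (Theorem~\ref{thm:ledger}).

\item Every constant ratio requires error $\Omega(\min\{sr,k\}\log n/\varepsilon)$ under $\varepsilon$-DP and $\Omega(\sqrt{r\min\{sr,k\}}/\varepsilon)$ under $(\varepsilon,\delta)$-DP, even with unlimited time and extra elements (Theorem~\ref{thm:lower}).
\end{itemize}
For example, $d$ disjoint communities that each use $k/d$ facilities incur error $\widetilde O(k/(d\varepsilon))$ in place of $\widetilde O(dk/\varepsilon)$. For $\varepsilon$-DP with $sr>k$, the matching upper bound is the exponential mechanism, and we claim nothing new.

\section{Related Work}

\noindent\textbf{Multi-Objective Submodular Maximization:}
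Krause et al.~\cite{Krause} gave a bicriteria algorithm. Chekuri et al.~\cite{CVZ} obtained ratio $1-1/e-\alpha$ for constant $d$, Udwani~\cite{Udwani} for $d=o(k/\log^3k)$, and Spaeh and Miyauchi~\cite{SM} for $k=\Omega(d\log d/\alpha^3)$. Our Lemma~\ref{lem:greedy} borrows two ideas from the last two papers: multiplicative weights on the objectives, and separate treatment of large marginal gains. None of these algorithms is private.

\smallskip
\noindent\textbf{Differentially Private Submodular Optimization:}
Gupta et al.~\cite{Gupta} bounded the privacy loss of the greedy algorithm by telescoping an individual's marginal gains. Mitrovic et al.~\cite{Mitrovic} treated general low-sensitivity functions, and later work treated matroid~\cite{CNZ} and knapsack~\cite{ZM} constraints. Ghazi et al.~\cite{Ghazi} obtained error $O(k\log n/\varepsilon)$ under pure DP by combining one-sided privacy with subsampling. \textsc{DP-Bid} uses their framework. These papers concern one objective, and the only earlier work on private MOSM that we know is~\cite{Hou}. Privacy has also been studied for positive linear programs~\cite{Ene} and for fair division~\cite{MS}.

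\smallskip
\noindent\textbf{Privacy Techniques:}
The shifting argument for \textsc{DP-Witness} descends from the sparse vector technique~\cite{DR}. Its closest relative is the multidimensional version of Dhulipala et al.~\cite{DLL}, which keeps one noisy threshold per coordinate. We attach noise to subsets and share it among all solutions containing them, which permits joint optimization. \textsc{DP-Power} samples with the power mechanism of Epasto et al.~\cite{Epasto}. Its accounting is a squared version of that in~\cite{Gupta}, in the spirit of individual R\'enyi accounting~\cite{FZ}. \textsc{DP-Ledger} uses relative-error query release~\cite{PREM} and the binary tree technique~\cite{CSS,DNPR}. The lower bounds adapt packing~\cite{Gupta} and fingerprinting~\cite{Tardos,BUV,SU} arguments.

\section{Preliminaries}

\noindent\textbf{Multi-Objective Submodular Maximization:}
The ground set $V$ has $n\ge2$ elements. A dataset $D$ is a multiset of at most $m$ records, where $m\ge4$ is public. It determines monotone functions $f_1,\dots,f_d:2^V\to\mathbb R_{\ge0}$. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$. The function $f$ is submodular if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$.

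Two datasets are neighbors if one is the other plus one record. Replacing a record takes two such steps. The objectives have \emph{overlap $s$} if, for the functions $f_i$ and $f_i'$ of any two neighbors,
\[
\sum_{i\in[d]}\max_{T\subseteq V}|f_i(T)-f_i'(T)|\le s .
\]
They are \emph{decomposable with overlap $s$} if $f_i=\sum_{x\in D}f_{i,x}$, where each $f_{i,x}:2^V\to[0,1]$ is monotone and submodular with $f_{i,x}(\emptyset)=0$, and each set $I_x=\{i:f_{i,x}\not\equiv0\}$ has at most $s$ members. The set $I_x$ may be private, and $s=d$ is no restriction.

\smallskip
\noindent\textbf{Differential Privacy:}
An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^{\varepsilon}\Pr[\mathcal M(D')\in A]+\delta$ for all neighbors and all events $A$. It is $\varepsilon$-DP if $\delta=0$. We use group privacy, and the fact that parameters add under adaptive composition~\cite{DR}. We assume $\varepsilon\le1$, $\delta\le1/2$, and exact real arithmetic. The failure probability is $\eta\in(0,1)$, and $\mathrm{Exp}(\beta)$ is the exponential distribution with mean $\beta$. Ties are always broken by a fixed order.

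\smallskip
\noindent\textbf{Exponential Mechanism~\cite{MT}:}
Given $N$ candidates with scores of sensitivity $1$, this $\varepsilon$-DP mechanism returns one whose score is within $\frac2\varepsilon\ln\frac N\eta$ of the best, with probability at least $1-\eta$.

\smallskip
\noindent\textbf{Subsampling~\cite[Lemma 3.1]{Ghazi}:}
Suppose that adding a record multiplies the probability of every output of $\mathcal M$ by at most $2$. If each record is kept independently with probability $q\le1/2$ before $\mathcal M$ is run, the result is $\ln\frac1{1-q}$-DP, and hence $2q$-DP.

\smallskip
\noindent\textbf{Concentration:}
If $X$ is a sum of independent $[0,1]$-valued variables, $\mu=\E X$, and $\omega\in(0,1)$, then for $z\ge0$,
\begin{equation}\label{eq:chernoff}
\Pr[X<(1-\omega)\mu-z]\le e^{-\omega z},\qquad \Pr[(1-\omega)X>\mu+z]\le e^{-\omega z}.
\end{equation}
These follow from the exponential moments at $-\omega$ and $\omega(1-\omega)$. The same proof applies to adaptively generated variables, with $\mu$ the sum of their conditional means.

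\section{Algorithms}

\subsection{The DP-Witness Algorithm}

\noindent\textbf{Algorithm Description:}
Let $\succeq$ be a total preorder on $\mathbb R^d$ such that $u\succeq u'$ whenever $u\ge u'$ coordinatewise. Examples are comparison by the minimum, by a quantile, and by the leximin order. In Algorithm~\ref{alg:witness}, each objective values a solution through one noisy subset, its \emph{witness}, and pays a fixed price for each element of that subset.

\begin{algorithm}[ht]
\caption{\textsc{DP-Witness}}\label{alg:witness}
\begin{algorithmic}[1]
\State $\beta\gets3s/\varepsilon$ and $\xi_0\gets\beta\ln(4d/\eta)$;
\State Draw independent $\mu_i,\nu_{i,T}\sim\mathrm{Exp}(\beta)$ for all $i\in[d]$ and $T\subseteq V$;
\State Define $g_i(T)=f_i(T)-\beta|T|\ln n+\nu_{i,T}-\mu_i-\xi_0$;
\State Define $\hat f_i(S)=\max_{T\subseteq S}g_i(T)$;
\State \Return the first $S\in\mathcal I$ for which $(\hat f_i(S))_{i\in[d]}$ is $\succeq$-maximal;
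\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Analysis:}
The following theorem does not need submodularity.

\begin{theorem}\label{thm:witness}
For monotone objectives with overlap $s$ and any nonempty public family $\mathcal I\subseteq2^V$, \textnormal{\textsc{DP-Witness}} is $\varepsilon$-DP. With probability at least $1-\eta$, its output satisfies, for all $O\in\mathcal I$ and all $T_1,\dots,T_d\subseteq O$,
\[
\big(f_i(S)\big)_{i\in[d]}\ \succeq\ \Big(f_i(T_i)-\frac{3s}{\varepsilon}\Big(|T_i|\ln n+2\ln\frac{4d}{\eta}\Big)\Big)_{i\in[d]} .
\]
In particular, comparison by the minimum gives $F(S)\ge F_r^*-\frac{3s}{\varepsilon}(r\ln n+2\ln\frac{4d}\eta)$ for all $r$.
\end{theorem}
\begin{proof}
Enlarge the output by the witnesses $W_1,\dots,W_d$, where $W_i$ is the first maximizer of $g_i$ among the subsets of $S$. Fix an enlarged output $(S,W_1,\dots,W_d)$ and neighbors $D,D'$. Let $\Delta_i=\max_T|f_i(T)-f_i'(T)|$. Translate the noise by
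\[
\mu_i'=\mu_i+\Delta_i,\qquad \nu'_{i,W_i}=\nu_{i,W_i}+\Delta_i+f_i(W_i)-f_i'(W_i),
\]
and leave the other variables unchanged. On $D'$ with the translated noise, $g_i'(W_i)=g_i(W_i)$ and $g_i'(T)\le g_i(T)$ for every $T$.

Suppose that the original noise gives the fixed output on $D$. After the translation, the vector of $S$ is unchanged and no coordinate of any other solution has increased. The translated noise therefore gives the same enlarged output on $D'$. The translation is nonnegative, does not depend on the noise, and has $\ell_1$-norm at most $3\sum_i\Delta_i\le3s$. It lowers the noise density by a factor of at most $e^{3s/\beta}=e^\varepsilon$, which proves privacy.

The probability that $\nu_{i,T}>\beta|T|\ln n+\xi_0$ for some $i,T$ is at most $de^{-\xi_0/\beta}\sum_Tn^{-|T|}\le e\eta/4$. The probability that some $\mu_i$ exceeds $\xi_0$ is at most $\eta/4$. Outside these events, monotonicity gives $f_i(S)\ge\hat f_i(S)$, and we also have $\hat f_i(O)\ge f_i(T_i)-\beta|T_i|\ln n-2\xi_0$. The claim follows from $(\hat f_i(S))_i\succeq(\hat f_i(O))_i$.\qed
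\end{proof}

The running time is exponential in $n$. We next obtain efficient algorithms.

\subsection{A Weighted Greedy Framework}

From now on, the objectives are decomposable with overlap $s$, the constraint is $|O|\le k$, and $r\in[k]$ is an input. We fix sets $O$ and $T_1,\dots,T_d\subseteq O$ that attain Eq.~\eqref{eq:bench}. For $\alpha\in(0,1/10]$, put
\[
\ell=\ln(4dk),\qquad K_{\max}=\lceil5k\ell\alpha^{-1}\ln(1/\alpha)\rceil .
\]
The algorithms select at most $K$ elements, for a chosen integer $K\in[k,K_{\max}]$. Let $L=\ln(8ndK/\eta)\ge\ell$ and
\[
\varphi=1-\exp\Big(-\max\Big\{(1-4\alpha)\frac{K-4d\ell/\alpha^2}{k},\ \frac{\alpha K}{5\ell k}\Big\}\Big).
\]
If $K=k\ge4d\ell/\alpha^3$, then $\varphi\ge1-1/e-5\alpha$. If $K=K_{\max}$, then $\varphi\ge1-\alpha$.

For a guess $c>0$ of the optimum, we always write $\kappa=\ell/(\alpha c)$. Since $\kappa c=\ell/\alpha\ge10$, we have $e^{\kappa c}\ge4ke^{0.9\kappa c}\ge6k(\kappa c)^2$. Hence
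\begin{equation}\label{eq:big}
e^{\kappa c}\ge\max\{2k/\alpha,\ K\}.
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $0\le U\le2c$ and $0=w^0\le w^1\le\dots\le w^K$ in $\mathbb R^d$. At step $t$, write $y_i=e^{-\kappa w_i^{t-1}}$, $\Phi=\sum_iy_i$, and $b_i=\min\{w_i^t-w_i^{t-1},2c\}$. Suppose that every step with $\Phi\ge de^{-2\kappa c}$ satisfies
\begin{equation}\label{eq:progress}
\sum_iy_ib_i\ge\frac{1-3\alpha}{k}\sum_iy_i(U-w_i^{t-1}).
\end{equation}
Then $\min_iw_i^K\ge\varphi U-3\alpha c$.
\end{lemma}
\begin{proof}
Let $M_t=-\frac1\kappa\ln(\frac1d\sum_ie^{-\kappa w_i^t})$ and $U'=U-2\alpha c$. Then $M_t$ is nondecreasing, $M_0=0$, and $\min_iw_i^t\ge M_t-\alpha c$. If $M_K\ge U'$, we are done. Otherwise, $M_{t-1}<2c$ for all $t$, so Eq.~\eqref{eq:progress} holds at every step.

Put $\bar y_i=y_i/\Phi$. The entropy of $\bar y$ is at most $\ln d$, which gives $\sum_i\bar y_iw_i^{t-1}\le M_{t-1}$. Together with $-\ln z\ge1-z$, this yields
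\[
\sum_i\bar y_ib_i\ge\frac{1-3\alpha}k(U-M_{t-1}),\qquad M_t-M_{t-1}\ge\frac1\kappa\sum_i\bar y_i(1-e^{-\kappa b_i}).
\]
By concavity, $1-e^{-\kappa b}\ge b/(3c)$ on $[0,2c]$. Thus every step satisfies $M_t-M_{t-1}\ge\frac{\alpha}{5\ell k}(U'-M_{t-1})$.

Call a step \emph{large} if some $i$ has $w_i^{t-1}<3c$ and $b_i>\alpha/\kappa$. Each $i$ causes at most $3\kappa c/\alpha+1\le4\ell/\alpha^2$ large steps. Consider any other step. The indices with $w_i^{t-1}\ge3c$ have total $\bar y$-weight at most $e^{-\kappa c}$. By Eq.~\eqref{eq:big}, they contribute at most $\alpha c/k$ to $\sum_i\bar y_ib_i$. The remaining indices satisfy $1-e^{-\kappa b_i}\ge(1-\alpha)\kappa b_i$. Therefore,
\[
M_t-M_{t-1}\ge\frac{1-\alpha}k\big((1-3\alpha)(U-M_{t-1})-\alpha c\big)\ge\frac{1-4\alpha}k(U'-M_{t-1}).
\]
Iterating each recurrence and taking the better result gives $M_K\ge\varphi U'$.\qed
\end{proof}

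\subsection{The DP-Bid Algorithm}

\noindent\textbf{Algorithm Description:}
Algorithm~\ref{alg:bid} builds the witnesses one element at a time. Each objective bids a noisy marginal gain over its own witness $W_i$, and small bids are replaced by zero. The winning element joins only the witnesses of the objectives that bid for it. An individual loses privacy only at those moments.

\begin{algorithm}[ht]
\caption{\textsc{DP-Bid}}\label{alg:bid}
\begin{algorithmic}[1]
\State $\tau\gets3sL/\alpha^2$ and $c\gets r\tau/\alpha$;
\For{$j=0,\dots,\lceil\log_2m\rceil$}
  \State Sample $D$ at rate $q_j=2^{-j}\varepsilon/8$, and let $\tilde f_i$ be the sample's objectives;
  \State $W_i\gets\emptyset$ and $w_i\gets0$ for all $i$;
  \For{$t=1,\dots,K$}
    \State $B_i(v)\gets\lfloor\tilde f_i(v\mid W_i)+\nu_{i,v}-2sL\rfloor$ for all $i,v$, with fresh $\nu_{i,v}\sim\mathrm{Exp}(2s)$;
    \State Replace every $B_i(v)<\tau$ by $0$;
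    \State $v_t\gets\arg\max_{v\in V}\sum_ie^{-\kappa w_i}\min\{B_i(v),2c\}$;
    \State For each $i$ with $B_i(v_t)>0$, add $v_t$ to $W_i$ and add $B_i(v_t)$ to $w_i$;
  \EndFor
  \State $S^j\gets\{v_1,\dots,v_K\}$;
\EndFor
\State \Return one $S^j$, chosen by the $\frac\varepsilon2$-DP exponential mechanism with score $F$;
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Analysis:}
We first prove one-sided privacy for the inner loop.

\begin{lemma}\label{lem:oneside}
Adding a record $x$ to the sample multiplies the probability of every transcript $(v_t,B_1(v_t),\dots,B_d(v_t))_{t\in[K]}$ by at most $2$.
\end{lemma}
\begin{proof}
A prefix of the transcript determines all $W_i$ and $w_i$. Given the prefix, the probability of the next entry $(v,z_1,\dots,z_d)$ is
\[
\prod_i\Pr[B_i(v)=z_i]\ \prod_{v'\ne v}\Pr[v'\text{ loses to an element }v\text{ with bids }z_1,\dots,z_d].
\]
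For fixed noise, adding $x$ cannot lower any bid. So the factors for $v'\ne v$ and those with $z_i=0$ cannot grow. Shifting $\mathrm{Exp}(2s)$ upward by $u$ multiplies its density at any point by at most $e^{u/(2s)}$. A factor with $z_i>0$ thus grows by at most $\exp(f_{i,x}(v\mid W_i)/(2s))$, and in this case $v$ joins $W_i$. Over all steps, the exponents telescope to $\sum_{i\in I_x}f_{i,x}(W_i)/(2s)\le1/2$ for the final witnesses.\qed
\end{proof}

\begin{theorem}\label{thm:bid}
\textnormal{\textsc{DP-Bid}} is $\varepsilon$-DP and returns at most $K$ elements. With probability at least $1-\eta$,
\[
F(S)\ge(\varphi-13\alpha)F_r^*-O\Big(\frac{srL}{\alpha^3\varepsilon}+\frac{\log\log m}\varepsilon\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:oneside} and subsampling, run $j$ is $2q_j$-DP. Privacy follows because $\sum_j2q_j\le\varepsilon/2$ and $F$ has sensitivity $1$.

If $F_r^*<8c/\varepsilon$, the utility bound is trivial. Otherwise, some run has a rate $q$ with $c\le qF_r^*\le2c$. In this run, with probability at least $1-\eta/2$, all noise variables are at most $2sL$, and for all $i$ and $T\subseteq V$,
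\begin{equation}\label{eq:sample}
\tilde f_i(T_i)\ge(1-\alpha)qF_r^*-\frac L\alpha,\qquad(1-\alpha)\tilde f_i(T)\le qf_i(T)+\frac{(|T|+1)L}\alpha .
\end{equation}
Indeed, by Eq.~\eqref{eq:chernoff} and $\sum_Te^{-L|T|}\le e$, the failure probability is at most $(ndK+d+ed)e^{-L}$. Assume that these events hold.

Before thresholding, a bid is at most the marginal gain and falls short of it by at most $2sL+1\le\alpha\tau$. A positive bid is at least $\tau$. Consequently, at all times,
\[
B_i(v)\ge\tilde f_i(v\mid W_i)-2\tau,\qquad w_i\le\tilde f_i(W_i)\le(1+\alpha)w_i,\qquad|W_i|\le w_i/\tau .
\]
Let $U=qF_r^*-7\alpha c\in[0,2c]$. Eq.~\eqref{eq:sample} gives $\tilde f_i(T_i)\ge qF_r^*-3\alpha c$. If $w_i\le2c$, submodularity yields
\[
\sum_{v\in T_i}B_i(v)\ge\tilde f_i(T_i)-(1+\alpha)w_i-2r\tau\ge U-w_i .
\]
Thus $\sum_{v\in O}\min\{B_i(v),2c\}\ge U-w_i$, which also holds trivially if $w_i>2c$. Weighting by $e^{-\kappa w_i}$ and averaging over $O$ proves Eq.~\eqref{eq:progress}.

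By Lemma~\ref{lem:greedy}, finally $w_i\ge\varphi qF_r^*-10\alpha c$ for all $i$. Eq.~\eqref{eq:sample} with $T=W_i$ gives
\[
qf_i(S^j)\ge(1-\alpha)w_i-(w_i/\tau+1)L/\alpha\ge(1-2\alpha)w_i-\alpha c\ge(\varphi-13\alpha)qF_r^* .
\]
The last selection loses $O((L+\log\log m)/\varepsilon)$ with probability at least $1-\eta/2$.\qed
\end{proof}

\textsc{DP-Bid} makes $O(ndK\log m)$ function evaluations.

\subsection{The DP-Power Algorithm}

\noindent\textbf{Algorithm Description:}
Publishing the bids is costly when $s$ is large. Algorithm~\ref{alg:power} publishes only the selected elements and uses a smooth threshold. For a guess $c$, define
\[
\tau=\frac{\alpha c}r,\qquad\theta=\frac{\alpha\tau}{5L},\qquad\zeta=\frac{\alpha c}K,\qquad G_0=\zeta de^{-2\kappa c},
\]
\[
h(z)=\begin{cases}\theta e^{(z-\tau)/\theta}&\text{if }0\le z\le\tau,\\ \theta+\min\{z,2c\}-\tau&\text{if }z>\tau.\end{cases}
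\]
Let $\chi=1$ if $sr>K$, and $\chi=0$ otherwise. The score of $v$ at the current set $S$ is
\begin{equation}\label{eq:score}
G_S(v)=G_0+\sum_ie^{-\kappa f_i(S)}\big(h(f_i(v\mid S))+\chi\zeta\big).
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{DP-Power}}\label{alg:power}
\begin{algorithmic}[1]
\State $p\gets L/\alpha$ and $c_0\gets120L^2\sqrt{r\min\{sr,K\}}\,\ln(2/\delta)/(\alpha^3\varepsilon)$;
\For{$j=0,\dots,\lceil\log_2m\rceil$}
  \State $c\gets2^jc_0$ and $S^j\gets\emptyset$;
  \For{$t=1,\dots,K$}
    \State Draw $v_t\in V$ with probability proportional to $G_{S^j}(v_t)^p$, and add it to $S^j$;
  \EndFor
\EndFor
\State \Return one $S^j$, chosen by the $\frac\varepsilon2$-DP exponential mechanism with score $F$;
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Analysis:}
The function $h$ is continuous, is at most $2c$, and satisfies $0\le h'\le\min\{1,h/\theta\}$ wherever it is differentiable. The definitions and Eq.~\eqref{eq:big} give
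\begin{equation}\label{eq:small}
\max\{h(\tau/2),\ 2ce^{-5\kappa c}\}\le\frac{\alpha c\,e^{-2\kappa c}}{K^2}=\frac{G_0}{dK}\le\zeta .
\end{equation}
It follows that
\begin{equation}\label{eq:h}
\min\{z,2c\}-\tau\le h(z)\le\min\{z,2c\}+\zeta .
\end{equation}
We first show that it suffices to control the squared score changes of the elements actually selected.

\begin{lemma}\label{lem:account}
Let $P,Q$ be distributions with full support on $V^N$. Suppose that, given each prefix, the laws of the next element satisfy $Q_t(v)\propto P_t(v)e^{\psi_t(v)}$, where $\psi_t$ may depend on the prefix. Suppose that $|\psi_t(v)|\le\gamma$ always, and that $\sum_t\psi_t(v_t)^2\le\gamma^2$ for every sequence. If $0<\gamma\le\varepsilon/(4\ln(2/\delta))$, then $P(A)\le e^\varepsilon Q(A)+\delta$ for every $A$, and likewise with $P,Q$ exchanged.
\end{lemma}
\begin{proof}
Let $\lambda=1/(4\gamma)\ge1$. Fix a prefix, write $\psi=\psi_t(v_t)$, and take expectations under $P_t$. For $|z|\le1/4$, we have $e^{-z-3z^2}\le1-z-z^2$ and $e^z\le1+z+z^2$. Hence
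\[
\E\,e^{-\lambda\psi-3\lambda^2\psi^2}\le e^{-\lambda\E\psi-\lambda^2\E\psi^2},\qquad(\E\,e^\psi)^\lambda\le e^{\lambda\E\psi+\lambda\E\psi^2}.
\]
Since $P_t/Q_t=e^{-\psi}\,\E e^\psi$, we obtain $\E[(P_t/Q_t)^\lambda e^{-3\lambda^2\psi^2}]\le1$. The product of these variables over $t$ is a supermartingale, so $\E_P(P/Q)^\lambda\le e^{3\lambda^2\gamma^2}\le2$. By Markov's inequality, $P/Q>e^\varepsilon$ has $P$-probability at most $2e^{-\lambda\varepsilon}\le\delta$. Negating $\psi_t$ exchanges $P$ and $Q$.\qed
\end{proof}

\begin{lemma}\label{lem:path}
Suppose $\theta\ge1$. Let $G$ and $G'$ be the scores on $D$ and on $D$ plus a record $x$, and let $R(S,v)=\ln(G'_S(v)/G_S(v))$. Then $|R(S,v)|\le2/\theta$. Moreover, every sequence $v_1,\dots,v_K$, with $S_t=\{v_1,\dots,v_t\}$, satisfies
\[
\sum_tR(S_{t-1},v_t)^2\le5\min\{s,K/r\}/\theta^2 .
\]
\end{lemma}
\begin{proof}
Fix $S$ and $v$. Write $y_i=e^{-\kappa f_i(S)}$, $z_i=f_i(v\mid S)$, $u_i=f_{i,x}(v\mid S)$, and $G=G_S(v)$. Define
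\[
\pi_i=\frac{y_i(h(z_i)+\chi\zeta)}G,\qquad\sigma=\sum_{i\in I_x}\pi_i,\qquad a=\sum_i\frac{y_i(h(z_i+u_i)-h(z_i))}G .
\]
Adding $x$ raises $z_i$ by $u_i$ and multiplies $y_i$ by a factor in $[e^{-\kappa},1]$, and it does so only for $i\in I_x$. Thus $e^{-\kappa\sigma}\le1-\sigma+\sigma e^{-\kappa}\le G'/G\le1+a$, so
\[
|R(S,v)|\le\max\{a,\kappa\sigma\}.
\]
Since $u_i\le1\le\theta$, we have $h(z_i+u_i)-h(z_i)\le u_i\min\{1,2h(z_i)/\theta\}$. This and the choice of parameters give
\begin{equation}\label{eq:a}
a\le\frac2\theta\sum_i\pi_iu_i\le\frac2\theta,\qquad a\le\frac1G\sum_iy_iu_i,\qquad\kappa\le\frac\alpha{5r\theta}.
\end{equation}
The first claim follows. For the second, add a subscript $t$ to all quantities along the sequence. Note that $\sum_tu_{i,t}\le1$ for each $i$.

\emph{Case $sr\le K$.} Eq.~\eqref{eq:a} gives $\sum_ta_t\le2s/\theta$, so $\sum_ta_t^2\le4s/\theta^2$. For each $i$, at most $10c/\tau+1\le11r/\alpha$ steps have both $z_{i,t}\ge\tau/2$ and $f_i(S_{t-1})<5c$. At all other steps, $\pi_{i,t}\le1/(dK)$ by Eq.~\eqref{eq:small}, because $\chi=0$. Hence $\sum_t\sigma_t^2\le\sum_t\sigma_t\le12sr/\alpha$, and $\kappa^2\sum_t\sigma_t^2\le s/\theta^2$.

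\emph{Case $sr>K$.} Here $\kappa^2\sum_t\sigma_t^2\le\kappa^2K\le K/(r\theta^2)$. For $j\ge0$, let epoch $j$ consist of the steps with $de^{-j-1}<\sum_iy_{i,t}\le de^{-j}$. The weights never increase, so the sum of $\sum_iy_{i,t}u_{i,t}$ over this epoch is at most $de^{-j}$. Since $\chi=1$, every score in the epoch is at least $\zeta d\max\{e^{-j-1},e^{-2\kappa c}\}$. Therefore,
\[
\sum_ta_t\le\frac1\zeta\sum_{j\ge0}\min\{e,e^{2\kappa c-j}\}\le\frac{6\kappa c}\zeta=\frac{6\kappa K}\alpha\le\frac{6K}{5r\theta}.
\]
With $a_t\le2/\theta$, this gives $\sum_ta_t^2\le3K/(r\theta^2)$.\qed
\end{proof}

We state the utility bound with some slack for later use.

\begin{lemma}\label{lem:util}
Let $c\le F_r^*\le2c$. If a sequence satisfies $G_{S_{t-1}}(v_t)\ge(1-3\alpha)\max_vG_{S_{t-1}}(v)-2G_0$ for all $t\in[K]$, then $F(S_K)\ge(\varphi-12\alpha)F_r^*$.
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:greedy} with $w_i^t=f_i(S_t)$. Submodularity and Eq.~\eqref{eq:h} give $\sum_{v\in T_i}h(f_i(v\mid S_{t-1}))\ge F_r^*-\alpha c-w_i^{t-1}$. Averaging over $O$, we obtain
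\[
\max_vG_{S_{t-1}}(v)\ge\frac1k\sum_iy_i(F_r^*-\alpha c-w_i^{t-1}).
\]
If $\Phi\ge de^{-2\kappa c}$, then $G_0\le\zeta\Phi$, and Eq.~\eqref{eq:h} gives $G_{S_{t-1}}(v_t)+2G_0\le\sum_iy_ib_i+5\zeta\Phi$. Since $\zeta\le\alpha c/k$, Eq.~\eqref{eq:progress} holds with $U=F_r^*-9\alpha c$. Now apply Lemma~\ref{lem:greedy}.\qed
\end{proof}

\begin{theorem}\label{thm:power}
For $\delta>0$, \textnormal{\textsc{DP-Power}} is $(\varepsilon,\delta)$-DP and returns at most $K$ elements. With probability at least $1-\eta$,
\[
F(S)\ge(\varphi-12\alpha)F_r^*-O\Big(\frac{\sqrt{r\min\{sr,K\}}\,L^2\log(1/\delta)}{\alpha^3\varepsilon}+\frac{\log\log m}\varepsilon\Big).
\]
\end{theorem}
\begin{proof}
Let $\theta_0\ge1$ be the value of $\theta$ at $c_0$, so that run $j$ has $\theta=2^j\theta_0$. Concatenate the elements drawn in all runs and set $\psi=pR$. By Lemma~\ref{lem:path} and $\sum_j4^{-j}\le4/3$, the hypotheses of Lemma~\ref{lem:account} hold with
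\[
\gamma=\frac{3p\sqrt{\min\{s,K/r\}}}{\theta_0}=\frac{\varepsilon}{8\ln(2/\delta)} .
\]
The runs together are thus $(\varepsilon/2,\delta)$-DP, and the last selection costs $\varepsilon/2$.

If $F_r^*<c_0$, the utility bound is trivial. Otherwise, some run has $c\le F_r^*\le2c$. A step draws an element whose score is below $1-\alpha$ times the maximum with probability at most $n(1-\alpha)^p\le\eta/(8K)$. So Lemma~\ref{lem:util} applies to this run with probability at least $1-\eta/8$. The last selection is analyzed as in Theorem~\ref{thm:bid}.\qed
\end{proof}

\textsc{DP-Power} also makes $O(ndK\log m)$ function evaluations.

\subsection{The DP-Ledger Algorithm}

\noindent\textbf{Algorithm Description:}
In an \emph{attribute instance}, a record $x$ consists of an attribute $a_x$ from a finite set $\mathcal A$ and one utility function $f_x$. Both are private. The communities are public sets $A_1,\dots,A_d\subseteq\mathcal A$, and $f_{i,x}=\mathbf 1[a_x\in A_i]\,f_x$. The coverage and facility location objectives of~\cite{Hou} have this form with $\mathcal A=[m]$.

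We use the relative-error release theorem of Ghazi et al.~\cite{PREM}. It provides an $(\varepsilon',\delta')$-DP algorithm for multisets of at most $N$ points of $\mathcal A$. With probability at least $1-\eta'$, the algorithm estimates the number $N_i$ of points in each $A_i$ to within
\[
\omega N_i+\mathrm{poly}\big(1/\omega,\ \log(Nd|\mathcal A|/(\varepsilon'\delta'\eta'))\big)/\varepsilon' .
\]
Its running time is polynomial in $N$, $d$, $|\mathcal A|$, and $1/\omega$.

\textsc{DP-Ledger} is \textsc{DP-Power} with $\chi=0$, with a value of $c_0$ specified below, and with the weight $e^{-\kappa f_i(S)}$ in Eq.~\eqref{eq:score} replaced by $e^{-\kappa\hat w_i}$. Each run obtains the estimates $\hat w_i$, initially zero, from its own \emph{ledger}:
\begin{enumerate}
\item When $v_t$ is selected, each record $x$ independently emits a token with value $a_x$ with probability $f_x(v_t\mid S_{t-1})$. It stops after $H=\lceil\ln(8m/\eta)\rceil+2$ tokens.
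\item When a dyadic interval of steps ends, the release algorithm is applied to the tokens of that interval, with $\omega=\alpha^2/(30\ell)$ and $\eta'=\eta/(16K)$.
\item After step $t$, $\hat w_i$ is the sum of the estimates for $A_i$ over the dyadic decomposition of $[t]$.
\end{enumerate}
Let $C=H(\lceil\log_2K\rceil+1)(\lceil\log_2m\rceil+1)$. We set $\varepsilon'=\varepsilon/(4CH)$ and $\delta'=\delta/(8CH)$. By group privacy, each call is $(\frac\varepsilon{4C},\frac\delta{4C})$-DP for the addition of up to $H$ tokens.

\smallskip
\noindent\textbf{Theoretical Analysis:}
In the next theorem, $\widetilde O$ hides a polynomial in $1/\alpha$ and $\log(ndmk|\mathcal A|/(\varepsilon\delta\eta))$.

\begin{theorem}\label{thm:ledger}
For attribute instances of any overlap, $\delta>0$, and a suitable $c_0=\widetilde O(r/\varepsilon)$, \textnormal{\textsc{DP-Ledger}} is $(\varepsilon,\delta)$-DP and returns at most $K$ elements. With probability at least $1-\eta$,
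\[
F(S)\ge(\varphi-12\alpha)F_r^*-\widetilde O(r/\varepsilon).
\]
\end{theorem}
\begin{proof}
The runs read the dataset in the sampling steps and in the ledgers. We add a record $x$ to these two parts one at a time, as in the hybrid argument of~\cite{VW}.

First, fix the dataset and all randomness of the ledgers. The weights are then functions of the elements drawn so far. Adding $x$ for the sampling steps changes only the marginal gains. The first bound in Eq.~\eqref{eq:a} holds for any weights, and every $u_i$ is at most $f_x(v\mid S)$. So $0\le R(S,v)\le2f_x(v\mid S)/\theta$, and $\sum_tR(S_{t-1},v_t)^2\le4/\theta^2$ in each run. Lemma~\ref{lem:account} applies with $\gamma=3p/\theta_0$. This change therefore costs $(\varepsilon/4,\delta/4)$ if $c_0\ge240rL^2\ln(8/\delta)/(\alpha^3\varepsilon)$.

Second, fix the dataset of the sampling steps, and fix the uniform random numbers that decide the emissions. The past outputs then determine the input of the next call, both with and without $x$. Along any transcript, these inputs differ in at most $C$ calls, each time by at most $H$ tokens. The other calls and the sampling steps behave identically in the two experiments. By adaptive composition over the differing calls, this change also costs $(\varepsilon/4,\delta/4)$. The two changes together cost at most $(\varepsilon/2,\delta)$, which proves privacy.

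For utility, we may assume $F_r^*\ge c_0$ and consider the run with $c\le F_r^*\le2c$. Without the cap $H$, the emission probabilities of one record sum to at most $1$. Some record thus reaches the cap with probability at most $me^{2-H}\le\eta/8$. The emission probabilities of the records with attributes in $A_i$ sum to $f_i(S_t)$ over the first $t$ steps. Apply Eq.~\eqref{eq:chernoff} with $z=L/\omega$ to these uncapped counts, and apply the release theorem to the at most $2K$ calls. With probability at least $1-3\eta/8$, at all steps and for all $i$,
\[
|\hat w_i-f_i(S_t)|\le3\omega f_i(S_t)+\widetilde O(1/\varepsilon)\le\frac{\alpha^2}{6\ell}\big(f_i(S_t)+c\big).
\]
The last inequality holds once $c_0$ exceeds a suitable $\widetilde O(1/\varepsilon)$. We take $c_0$ to be the larger of its two required lower bounds.

If $f_i(S_t)\le5c$, the estimated and true weights are within a factor $e^\alpha$. Otherwise, both are at most $e^{-4\kappa c}$. By Eq.~\eqref{eq:big}, all indices of the second kind contribute at most $2cde^{-4\kappa c}\le G_0$ to either score. The estimated score $\hat G$ and the true score $G$, both with $\chi=0$, thus satisfy $\hat G\le e^\alpha G+G_0$ and $G\le e^\alpha\hat G+G_0$.

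With probability at least $1-\eta/8$, every drawn element has $\hat G(v_t)\ge(1-\alpha)\max\hat G$, and hence $G(v_t)\ge(1-3\alpha)\max G-2G_0$. Lemma~\ref{lem:util} holds for either value of $\chi$, and the last selection is analyzed as before.\qed
\end{proof}

In addition to the work of \textsc{DP-Power}, the ledgers make $O(K\log m)$ calls to the release algorithm. The time is polynomial in $n$, $m$, $d$, $K$, $|\mathcal A|$, and $1/\alpha$.

\section{Lower Bounds}

The following bounds hold for unlimited running time and for bicriteria algorithms. The public size bound $m$ is taken large enough to admit the datasets in the proof.

\begin{theorem}\label{thm:lower}
For every $\rho\in(0,1]$, there is $c_\rho>0$ with the following property. Let $1\le r\le k\le K$, $s\ge1$, $n\ge K^2/c_\rho$, and $\varepsilon\le c_\rho$. Suppose that an algorithm returns at most $K$ elements and, on every decomposable instance with at most $s$ objectives, satisfies $F(S)\ge\rho F_r^*-\xi$ with probability at least $1/2$.
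\begin{enumerate}
\item[(i)] If it is $\varepsilon$-DP, then $\xi\ge c_\rho\min\{sr,k\}\ln n/\varepsilon$.
\item[(ii)] If it is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon^2/s$, then $\xi\ge c_\rho\sqrt{r\min\{sr,k\}}/\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d=\min\{s,\lfloor k/r\rfloor\}$, so that $\frac12\min\{sr,k\}\le dr\le k$. A record is a tuple $x\in V^d$ with coverage functions $f_{i,x}(S)=\mathbf 1[x_i\in S]$. Throughout, $c_\rho$ is sufficiently small.

(i) Let $t=\lfloor\rho d\ln n/(8\varepsilon)\rfloor\ge1$. Draw $r$ independent uniform tuples, and let $D$ contain $t$ copies of each. Then $F_r^*=rt$. Suppose $\xi\le\rho rt/2$. With probability at least $1/2$, at least $\rho dr/2$ of the $dr$ entries then lie in $S$.

On the empty dataset, $S$ is independent of the entries. There the same event has probability at most $(2eK/(\rho n))^{\rho dr/2}\le n^{-\rho dr/4}$. Group privacy gives
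\[
1/2\le e^{\varepsilon rt}n^{-\rho dr/4}\le n^{-\rho/8},
\]
which is false for $n\ge1/c_\rho$. Hence $\xi>\rho rt/2$.

(ii) We may take $\delta=\varepsilon^2/d$. Let $t=\lfloor\rho\sqrt d/(1000\varepsilon)\rfloor\ge1$. For each $(i,j)\in[d]\times[r]$, independently draw uniform elements $v_{ij}^0,v_{ij}^1\in V$ and a bias $p_{ij}$ with density $1/(\pi\sqrt{p(1-p)})$. The dataset has $r$ blocks of $t$ records. Coordinate $i$ of record $l$ in block $j$ is $v_{ij}^{X_{ijl}}$, where the bits $X_{ijl}\sim\mathrm{Bernoulli}(p_{ij})$ are independent given the biases.

Choosing the more frequent element of each pair shows $F_r^*\ge rt/2$. Let $Z_{ij}=\mathbf 1[v_{ij}^1\in S]$. Bounding the minimum by the average and using the symmetry between $0$ and $1$ gives
\begin{equation}\label{eq:avg}
\E F(S)\le\frac{2t}d\sum_{i,j}\E Z_{ij}.
\end{equation}

Fix $(i,j)$, and let $g(p)$ be the mean of $Z_{ij}$ when $p_{ij}$ is set to $p$. At $p=0$, the dataset is independent of $v_{ij}^1$, so $g(0)\le K/n$. The function $g$ is a polynomial, and differentiating the Bernoulli probabilities gives
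\[
p(1-p)g'(p)=\E\Big[Z_{ij}\sum_l(X_{ijl}-p)\ \Big|\ p_{ij}=p\Big].
\]
Let $J(p)=\Pr[p_{ij}>p]$. Since $\E Z_{ij}-g(0)=\int_0^1J(p)g'(p)\,dp$, we obtain
\begin{equation}\label{eq:finger}
\E Z_{ij}\le\frac Kn+\sum_l\E[Z_{ij}\Gamma_{ijl}],\qquad\Gamma_{ijl}=\frac{\pi J(p_{ij})(X_{ijl}-p_{ij})}{\sqrt{p_{ij}(1-p_{ij})}} .
\end{equation}
Given the biases, the $\Gamma_{ijl}$ are independent, with mean $0$ and variance at most $\pi^2$.

Now fix a record $(j,l)$ and put $Y=\sum_iZ_{ij}\Gamma_{ijl}$. Define $Y'$ in the same way, but run the algorithm without this record. That output is independent of the record's bits given the biases. Hence $\E Y'=0$ and $\E Y'^2\le\pi^2d$, so the positive and negative parts satisfy $\E Y'_+=\E Y'_-\le\pi\sqrt d/2$. Also, $\E Y^2\le\pi^2d^2$.

Apply DP to the events $\{Y>z\}$ and $\{Y<-z\}$ for each fixed instance, and average over instances. Integrate over $0\le z\le B=\pi d/\sqrt\delta$, and bound the remaining tails by second moments. Since $\delta B+\pi^2d^2/B=2\pi d\sqrt\delta$, this gives
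\[
\E Y_+\le e^\varepsilon\E Y'_++2\pi d\sqrt\delta,\qquad\E Y_-\ge e^{-\varepsilon}\E Y'_--2\pi d\sqrt\delta .
\]
Thus $\E Y\le\pi\sqrt d\sinh\varepsilon+4\pi\varepsilon\sqrt d\le17\varepsilon\sqrt d$. Eqs.~\eqref{eq:avg} and~\eqref{eq:finger} yield
\[
\tfrac12(\rho rt/2-\xi)\le\E F(S)\le2rt\big(K/n+17t\varepsilon/\sqrt d\big)\le\rho rt/8 .
\]
Hence $\xi\ge\rho rt/4=\Omega(\rho^2r\sqrt d/\varepsilon)$, as claimed.\qed
\end{proof}

Part (i) matches the better of Theorem~\ref{thm:witness} and the exponential mechanism up to a constant when $d$ is polynomial in $n$. Part (ii) matches Theorem~\ref{thm:power} up to logarithmic factors. An instance with one objective is an attribute instance, so part (ii) with $s=1$ also matches Theorem~\ref{thm:ledger} up to logarithmic factors.

\section{Conclusion}

We determined the additive error of private MOSM, up to logarithmic factors, in terms of the budget $k$, the demand $r$ of one community, and the overlap $s$. When the overlap is bounded, a community pays only for the elements it uses, and this can be achieved in polynomial time for decomposable objectives. Under $(\varepsilon,\delta)$-DP, the same holds for coverage and facility location with arbitrarily overlapping public communities.

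Three questions remain. Our efficient algorithms need decomposability, whereas \textsc{DP-Witness} does not. We do not know whether Theorem~\ref{thm:ledger} holds under pure DP. We also do not know whether the error of Theorem~\ref{thm:power} is attainable with ratio $1$ under arbitrary constraints.

\end{document}
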